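\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE\textbf{An elementary proof of the residual bounds for the Pad\'e iterations for the sector function}}
\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract} Laszkiewicz and Zi\k{e}tak conjectured, and Karp and Lin proved, that for $k\ge m-1$ the $[k/m]$ Pad\'e iteration for the $p$-sector function satisfies $|1-x_l^p|\le|1-x_0^p|^{(k+m+1)^l}$ whenever $|1-x_0^p|<1$. We derive this bound, and its sharpened form, for all $k,m\ge0$ with $k+m\ge1$ directly from the definition of a Pad\'e approximant. The proof rests on a comparison of degrees and a geometric series. It uses no hypergeometric identities, no theory of Stieltjes functions and no form of Schwarz's lemma.

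\noindent\textbf{Keywords:} matrix sector function; Pad\'e table; rational iteration; positive Taylor coefficients

\noindent{\small\textbf{AMS subject classifications} 65F60; 41A21}
\end{quotation}

\section{\textbf{Introduction}}

Fix an integer $p\ge2$ and put $\sigma=1/p$. The sector function of Shieh, Tsay and Wang \cite{stw} sends a matrix $A$ to $A(A^p)^{-1/p}$, provided the principal root exists. It extends the matrix sign function, which is the case $p=2$; see \cite{hig}.

For integers $k,m\ge0$ we write $n=k+m$ throughout. The $[k/m]$ Pad\'e approximant to $(1-t)^{-\sigma}$ is the quotient $r_{km}=P_{km}/Q_{km}$ of polynomials $P=P_{km}$ and $Q=Q_{km}$ that satisfy $Q(0)=1$ and
\begin{equation}\label{pade}
\deg P\le k,\qquad \deg Q\le m,\qquad
(1-t)^{-\sigma}Q-P=e\,t^{n+1}+O(t^{n+2})
\end{equation}
for some number $e=e_{km}$. Each approximant gives an iteration for the sector function, whose scalar form is
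\begin{equation}\label{iter}
x_{l+1}=x_l\,r_{km}(1-x_l^p).
\end{equation}
For example,
\[
r_{10}=1+\sigma t,\qquad r_{01}=\frac1{1-\sigma t},\qquad
r_{11}=\frac{2-(1-\sigma)t}{2-(1+\sigma)t},
\]
and the last of these gives Halley's method. Kenney and Laub \cite{kenlau} introduced the family for $p=2$. Laszkiewicz and Zi\k{e}tak extended it to all $p$ and proposed the following estimate \cite[Conjecture~4.2]{lz}.

\begin{conjecture}\label{conj}
If $k\ge m-1$ and $|1-x_0^p|<1$, then the iterates \eqref{iter} satisfy
\begin{equation}\label{bound}
|1-x_l^p|\le|1-x_0^p|^{(k+m+1)^l}\qquad(l\ge0).
\end{equation}
\end{conjecture}

The residuals $t_l=1-x_l^p$ obey $t_{l+1}=f_{km}(t_l)$, where
\begin{equation}\label{f}
f_{km}(t)=1-(1-t)\,r_{km}(t)^p .
\end{equation}
Karp and Lin \cite{kl} proved and sharpened the conjecture by determining the signs of the Taylor coefficients of $f_{km}$. They express the Pad\'e remainder as a hypergeometric function and compute $f_{km}'$ from an identity for products of such functions. The signs then come from a theorem on the poles and residues of Pad\'e approximants to Stieltjes functions, and the estimates from Schwarz's lemma and Osserman's refinement of it. The restriction $k\ge m-1$ was removed, again with hypergeometric tools, by Gomilko, Greco and Zi\k{e}tak \cite{ggz} for $p=2$ and by Gomilko, Karp, Lin and Zi\k{e}tak \cite{gklz} for general $p$. Separate proofs of the sign pattern are known for $[1/1]$ \cite{lin,kou} and for $[0/m]$ \cite{cl}.

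Our aim is a simpler proof, which starts from \eqref{pade} and needs no formula for $P_{km}$ or $Q_{km}$ when $k,m\ge1$. We keep from \cite{kl} the idea of reading the signs from $f_{km}'$. A comparison of degrees takes the place of the hypergeometric identity. The theory of Stieltjes functions gives way to one observation: the quotient of two neighbouring denominators is a geometric series in the preceding quotient. The ranges $k\ge m-1$ and $k<m-1$ are treated together. References are given for credit only, and no proof below depends on them.

\section{\textbf{Main Results}}

All power series are real and centred at $0$. We write $F\succeq0$ if every coefficient of $F$ is non-negative, a property preserved by sums and products. As usual, $(x)_j=x(x+1)\cdots(x+j-1)$ and $(x)_0=1$.

\begin{lemma}\label{lem1}
For all $k,m\ge0$, exactly one pair $P,Q$ satisfies \eqref{pade} with $Q(0)=1$. These polynomials have no common zero, and
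\begin{equation}\label{wr}
\sigma PQ-(1-t)(P'Q-PQ')=(n+1)e_{km}t^n .
\end{equation}
If $a_{km}$ is the coefficient of $t^k$ in $P$ and $b_{km}$ that of $t^m$ in $Q$, then
\begin{equation}\label{lead}
(n+1)e_{km}=(\sigma+k-m)\,a_{km}b_{km}\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Condition \eqref{pade} puts $n+1$ homogeneous linear equations on $n+2$ coefficients, so it has a solution $(P,Q)\ne(0,0)$. Take any such solution. If one of $P,Q$ were zero, the other would be $O(t^{n+1})$ and hence zero too. So they have leading terms $at^i$ and $bt^j$. Since $\sigma$ is not an integer, the left side $W$ of \eqref{wr} has the non-zero leading term
\[
(\sigma+i-j)\,ab\,t^{i+j},\qquad i+j\le n .
\]
On the other hand, $W$ is linear in $P$ and vanishes when $P$ is replaced by $(1-t)^{-\sigma}Q$. It is therefore unchanged when $P$ is replaced by $P-(1-t)^{-\sigma}Q=-e\,t^{n+1}+\cdots$, which gives
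\[
W=(n+1)\,e\,Q(0)\,t^n+O(t^{n+1}).
\]
It follows that $i=k$, $j=m$, $W$ is a monomial, and $Q(0)\ne0$. Scaling to $Q(0)=1$ gives \eqref{wr} and \eqref{lead}. The difference of two normalized solutions is a solution with $Q(0)=0$, so it is zero. Finally, a common zero of $P$ and $Q$ would be a zero of $W$ other than $0$, and there is none.
\end{proof}

The edges of the Pad\'e table come from the binomial series
\begin{equation}\label{binom}
(1-t)^{-\sigma}=\sum_{j\ge0}\frac{(\sigma)_j}{j!}t^j,\qquad
(1-t)^{\sigma}=1-\sum_{j\ge1}\frac{\sigma(1-\sigma)_{j-1}}{j!}t^j .
\end{equation}
Namely, $Q_{k0}=P_{0m}=1$, while $P_{k0}$ is the first series cut off after $t^k$ and $Q_{0m}$ is the second cut off after $t^m$.

Call $(k-1,m)$ and $(k,m-1)$ the \emph{predecessors} of $(k,m)$, omitting a pair with a negative entry. In the next two lemmas, a symbol without subscript refers to $(k,m)$, the subscript $1$ to either predecessor, and the subscript $2$ to $(k-1,m-1)$.

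\begin{lemma}\label{lem2}
If $k,m\ge1$, then
\begin{equation}\label{rec}
P=P_1-\frac{e_1}{e_2}\,tP_2,\qquad Q=Q_1-\frac{e_1}{e_2}\,tQ_2 .
\end{equation}
Moreover, for all $k,m\ge0$,
\begin{equation}\label{e}
e_{km}=\frac{k!\,m!\,(\sigma)_{k+1}(1-\sigma)_m}{n!\,(n+1)!}>0 .
\end{equation}
\end{lemma}

\begin{proof}
The right sides in \eqref{rec} have degrees at most $k$ and $m$, and the second equals $1$ at $t=0$. Their remainder in \eqref{pade} is
\[
(e_1t^n+\cdots)-\frac{e_1}{e_2}\,t\,(e_2t^{n-1}+\cdots)=O(t^{n+1}),
\]
so \eqref{rec} follows from uniqueness.

Comparing top coefficients in \eqref{rec}, once for each predecessor, gives $a=-a_2e_{k-1,m}/e_2$ and $b=-b_2e_{k,m-1}/e_2$. Multiply these and use \eqref{lead}, where the factor $\sigma+k-m$ is the same for $(k,m)$ and $(k-1,m-1)$. The result is
\[
(n+1)\,e_{km}\,e_{k-1,m-1}=(n-1)\,e_{k-1,m}\,e_{k,m-1}.
\]
For $u_{km}=n!\,(n+1)!\,e_{km}$ this says that $u_{km}/u_{k,m-1}$ does not depend on $k$. Hence $u_{km}=u_{k0}u_{0m}/u_{00}$. The first omitted terms in \eqref{binom} give $u_{k0}=k!\,(\sigma)_{k+1}$ and $u_{0m}=m!\,\sigma(1-\sigma)_m$, which proves \eqref{e}.
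\end{proof}

\begin{lemma}\label{lem3}
For all $k,m\ge0$ we have $1/Q_{km}\succeq0$ and $r_{km}\succeq0$. If $m\ge1$, every coefficient of $1/Q_{km}$ is positive.
\end{lemma}

\begin{proof}
We show by induction on $n$ that, for each predecessor,
\begin{equation}\label{step}
Q_1/Q\succeq0,\qquad r-r_1\succeq0 .
\end{equation}
For $m=0$ these series are $1$ and $(\sigma)_kt^k/k!$. For $k=0$, \eqref{binom} shows that $1-Q$, $1-Q_1$ and $Q_1-Q$ are $\succeq0$. The geometric series then gives $1/Q\succeq0$ and $1/Q_1\succeq0$, so $Q_1/Q=1+(Q_1-Q)/Q\succeq0$ and $r-r_1=(Q_1-Q)/(QQ_1)\succeq0$.

Let $k,m\ge1$. The pair $(k-1,m-1)$ is a predecessor of both predecessors of $(k,m)$. By the induction hypothesis and \eqref{e},
\[
w:=\frac{e_1}{e_2}\,t\,\frac{Q_2}{Q_1}\succeq0,\qquad r_1-r_2\succeq0 .
\]
Dividing \eqref{rec} by $Q_1$ gives $P/Q_1=r_1-wr_2$ and $Q/Q_1=1-w$. Since $w(0)=0$, we obtain
\[
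Q_1/Q=1+w+w^2+\cdots,\qquad r-r_1=(w+w^2+\cdots)(r_1-r_2),
\]
and \eqref{step} follows.

Now pass from $(0,0)$, where $Q=r=1$, to $(k,m)$ by raising one index at a time. Multiplying the quotients in \eqref{step} gives $1/Q_{km}\succeq0$, and adding the differences gives $r_{km}\succeq0$. If $m\ge1$, take the first step to $(0,1)$. The first quotient is then $\sum_j\sigma^jt^j$ and the others have constant term $1$, so all coefficients of the product are positive.
\end{proof}

\textbf{Remark.} The relations \eqref{rec} are three-term identities of Frobenius \cite{fro}; see \cite[Chapter~3]{bak}. Comparing the degree of a Wronskian with its order of vanishing is also an old device, familiar from Thue's method in Diophantine approximation. The constant \eqref{e} appears in \cite[Lemma~2.1]{kl}. For earlier proofs of positivity statements like Lemma~\ref{lem3}, see \cite[Lemma~2.2]{kl} and \cite{ggz,gklz}.

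\medskip

The next theorem contains \cite[Theorem~2.4]{kl}. Put
\begin{equation}\label{alpha}
\alpha=p\,e_{km}=\frac{p\,k!\,m!\,(\frac1p)_{k+1}(1-\frac1p)_m}{(k+m)!\,(k+m+1)!}.
\end{equation}

\begin{theorem}\label{th1}
Let $k,m\ge0$. Then $Q_{km}$ has no zero in the disc $|t|<1$, and in this disc
\[
f_{km}(t)=\sum_{i\ge n+1}c_it^i,\qquad c_{n+1}=\alpha,\qquad c_i\ge0,\qquad \sum_i c_i\le1 .
\]
If $m\ge1$, then $c_i>0$ for every $i\ge n+1$.
\end{theorem}

\begin{proof}
We have $r(0)=1$ and $f_{km}(0)=0$. By \eqref{f} and \eqref{wr},
\begin{equation}\label{der}
f_{km}'=p\,r^{p-1}\bigl(\sigma r-(1-t)r'\bigr)=(n+1)\,\alpha\,t^n\,\frac{r^{p-1}}{Q^2}.
\end{equation}
So the Taylor series of $f_{km}$ begins with $\alpha t^{n+1}$, and Lemma~\ref{lem3} gives both assertions about signs. The coefficient of $t^j$ in $(1-f_{km})/(1-t)=r^p\succeq0$ is $1-\sum_{i\le j}c_i$, whence $\sum_ic_i\le1$. The Taylor series therefore converges for $|t|<1$, and the rational function $f_{km}$ has no pole there. As $P$ and $Q$ have no common zero, $Q$ cannot vanish in this disc.
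\end{proof}

The conjecture follows, with no condition relating $k$ and $m$.

\begin{proof}[Proof of Conjecture~\ref{conj}]
If $|t_l|<1$, then by Theorem~\ref{th1} the iterate $x_{l+1}$ is defined and
\[
|t_{l+1}|=|f_{km}(t_l)|\le\sum_{i\ge n+1}c_i|t_l|^i\le|t_l|^{n+1}<1 .
\]
Induction on $l$ gives \eqref{bound}.
\end{proof}

Keeping the first term of this sum apart yields the sharpened estimate.

\begin{theorem}\label{th2}
Let $k,m\ge0$ with $n=k+m\ge1$, and let $\rho=|1-x_0^p|<1$. Then the constant \eqref{alpha} satisfies $0<\alpha<1$, and for all $l\ge0$ the iterates \eqref{iter} satisfy
\begin{align}
|1-x_l^p|&\le\rho^{(n+1)^l}\bigl(\alpha+(1-\alpha)\rho\bigr)^{((n+1)^l-1)/n}\label{sharp}\\
&\le\rho^{(n+1)^l}\left(\frac{\rho+\alpha}{1+\alpha\rho}\right)^{((n+1)^l-1)/n}.\label{klbound}
\end{align}
\end{theorem}

\begin{proof}
Since $n\ge1$, we have $r=1+\sigma t+\cdots$, so \eqref{der} and Lemma~\ref{lem3} give $c_{n+2}>0$. Hence $0<\alpha\le1-c_{n+2}<1$. Put $\theta=\alpha+(1-\alpha)\rho$. The preceding proof shows that $|t_l|\le\rho$, so by Theorem~\ref{th1}
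\[
|t_{l+1}|\le\alpha|t_l|^{n+1}+(1-\alpha)|t_l|^{n+2}\le\theta\,|t_l|^{n+1}.
\]
Thus $\theta^{1/n}|t_{l+1}|\le(\theta^{1/n}|t_l|)^{n+1}$, and \eqref{sharp} follows by induction. Finally, $\theta(1+\alpha\rho)\le\theta+\alpha\rho=\rho+\alpha$, which gives \eqref{klbound}.
\end{proof}

\textbf{Remark.} The bound \eqref{klbound} is that of \cite[Theorem~2.5]{kl}; the bound \eqref{sharp} is strictly smaller when $\rho>0$ and $l\ge1$. Our way of bounding $\sum_i c_i$, and then estimating the series term by term, appears in Kouba's treatment of the Newton and Halley methods \cite[proof of Theorem~2.1]{kou}.

\end{document}
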